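# The Sharp Risk Inflation Constant of Accelerated Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping Nesterov's method early regularizes least squares, and ridge regression is the natural benchmark for it. Sheng and Ali (2022) proved that optimally stopped accelerated gradient flow has at most 1.5991 times the Bayes risk of optimally tuned ridge. We identify the best possible constant $C_\star$ as the value of a game between a stopping time and an eigenvalue, and prove that $1.26<C_\star<1.27$. The same constant is sharp for prediction risk, and asymptotically for the discrete iteration. We also determine the worst-case dependence on the condition number $\kappa$ in two settings with no universal constant: $\kappa^{1/4}$ when the coefficients are fixed, and $\kappa^{1/2}$ for heavy ball flow.

## 1 INTRODUCTION

In a linear model with isotropic random coefficients, no linear estimator improves on optimally tuned ridge regression. The statistical cost of regularizing by early stopping is therefore measured by the *risk inflation*: the smallest risk along the optimization path, divided by the smallest ridge risk. For gradient flow, Ali et al. (2019) bounded this ratio by 1.2147, and Sheng and Ali (2022) lowered the bound to 1.0786. The main theorem of the latter paper gives the bound 1.5991 for the continuous-time limit of Nesterov's method. We know of no later improvement, and of no accompanying lower bound other than one.

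These bounds are proved by fixing a stopping time and then considering the worst eigenvalue. For Nesterov's method, we will see that this strategy cannot get below 1.599. But the accelerated path oscillates, and an eigenvalue that is unfavorable at one time is harmless at another. In this paper, we use many stopping times at once, and show by duality that the resulting bound is exact.

**Summary of Contributions.** Our results are the following.

- We characterize the worst-case risk inflation $C_\star$ of accelerated gradient flow, and prove that $1.26<C_\star<1.27$. The guaranteed excess over ridge thus drops from about 60% to below 27%, for the same estimator and under the same assumptions. The bound holds for every quadratic loss.
- We give seven explicit stopping times such that, on every design, one of them achieves the bound 1.27. We also give a design with five distinct eigenvalues on which no stopping time achieves 1.26.
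- We show that $C_\star$ is the limiting worst-case constant of Nesterov's discrete iteration, including with the usual step size $1/L$.
- We show that the worst-case inflation has order exactly $\kappa^{1/4}$ if the prior on the coefficients is dropped. For heavy ball flow under the prior, it has order exactly $\kappa^{1/2}$; the earlier upper bound had order $\kappa^{2/3}$.

**Outline.** Section 2 fixes notation and discusses earlier work. Section 3 contains the results on Nesterov's method, Section 4 treats the heavy ball method, and Section 5 concludes. The longer proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Least Squares, Ridge Regression, and Risk

Let $X\in\mathbb R^{n\times p}$ be fixed, and suppose that

$$y=X\beta_0+\varepsilon,\qquad \beta_0\sim(0,(r^2/p)I),\qquad \varepsilon\sim(0,\sigma^2I).\tag{1}$$

Here $r,\sigma>0$, the vectors $\beta_0$ and $\varepsilon$ are independent, and only their means and covariances are specified. Let $\hat\Sigma=X^TX/n$ have eigenvalues $0\le s_1\le\dots\le s_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. Put $\mu=s_1$ and $L=s_p$.

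For a fixed nonzero positive semidefinite matrix $M$, define the Bayes risk

$$\mathrm{Risk}_M(\hat\beta)=\mathbb E\,(\hat\beta-\beta_0)^TM(\hat\beta-\beta_0).$$

The choice $M=I$ gives the estimation risk, written $\mathrm{Risk}(\hat\beta)$. The choice $M=\hat\Sigma$ gives the in-sample prediction risk, and a population covariance gives the out-of-sample prediction risk.

Every estimator in this paper has the form

$$\hat\beta=\sum_{i:\,s_i>0}\frac{1-g_i}{ns_i}\,v_iv_i^TX^Ty,\tag{2}$$

with deterministic *residual factors* $g_i$. We set $g_i=1$ when $s_i=0$. Ridge regression $\hat\beta^{\rm ridge}(\lambda)$ has $g_i=\lambda/(s_i+\lambda)$. We write $\lambda^*=\sigma^2p/(r^2n)$.

### 2.2 Accelerated Dynamics

Nesterov's method with step size $\eta$ starts from $\beta^{(0)}=\theta^{(0)}=0$ and iterates

$$\beta^{(k)}=\theta^{(k-1)}+\frac{\eta}{n}X^T(y-X\theta^{(k-1)}),\qquad 
\theta^{(k)}=\beta^{(k)}+\frac{k-1}{k+2}\big(\beta^{(k)}-\beta^{(k-1)}\big).\tag{3}$$

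Its continuous-time limit (Su et al., 2016) is *accelerated gradient flow*,

$$\ddot\beta(t)+\frac3t\dot\beta(t)=\frac1nX^T(y-X\beta(t)),\qquad \beta(0)=\dot\beta(0)=0.$$

The solution $\hat\beta^{\rm Nest}(t)$ has the form (2), with

$$g_i=g(t\sqrt{s_i}),\qquad g(u)=\frac{2J_1(u)}{u},\qquad g(0)=1,$$

where $J_m$ denotes the Bessel function of the first kind (Su et al., 2016; Sheng and Ali, 2022).

When $\mu>0$, replacing the friction $3/t$ by $2\sqrt\mu$ gives *heavy ball flow* $\hat\beta^{\rm hb}(t)$. Its residual factors are

$$g_i=e^{-at}\Big(\cos(b_it)+\frac{a}{b_i}\sin(b_it)\Big),\qquad a=\sqrt\mu,\quad b_i=\sqrt{s_i-\mu},\tag{4}$$

read as $(1+at)e^{-at}$ when $b_i=0$ (Sheng and Ali, 2022).

### 2.3 Related Work

**Accelerated methods.** The closest work is Sheng and Ali (2022), whose model and risk ratio we adopt. Wang et al. (2022) obtain the ratio 1.035 for a different momentum flow, in which the friction is matched separately to each eigenvalue of $\hat\Sigma$. That result does not apply to Nesterov's method.

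In inverse problems, Neubauer (2017), Kindermann (2021) and Boţ et al. (2022) study Nesterov's method or its flow as a regularizer, and obtain rates under smoothness conditions. We use Kindermann's formula for the residual polynomials in Section 3.3. The loss of optimality for very smooth signals, known there as saturation, is the mechanism behind our lower bound in Section 3.4.

**Implicit regularization.** Recent risk comparisons cover conjugate gradients (Hucker et al., 2025) and monotone spectral filters (Kim et al., 2026). The filter of accelerated gradient flow is not monotone. Random times appear in the observation that ridge is the mean of gradient flow at an exponential time; see Jolakoski (2026), who credits it to Tibshirani. Here we average risks only as a device in the proof, and the estimator remains a single point on the path.

The duality between randomized rules and least favorable inputs is classical, and goes back to von Neumann and Wald. We use the minimax theorem of Fan (1953).

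## 3 NESTEROV ACCELERATION

### 3.1 An Exact Expression for the Risk Ratio

Completing the square in the usual bias-variance decomposition expresses the risk ratio as an average over the spectrum.

**Lemma 1** (Risk ratio). *Assume (1), and let $\hat\beta$ have the form (2). Define*

$$z_i=\sqrt{s_i/\lambda^*},\qquad \phi_i=\Big(z_i+\frac1{z_i}\Big)g_i-\frac1{z_i},\qquad w_i\propto\frac{v_i^TMv_i}{1+z_i^2},\qquad\sum_iw_i=1,$$

*with $\phi_i=0$ if $z_i=0$. Then*

$$\frac{\mathrm{Risk}_M(\hat\beta)}{\inf_{\lambda\ge0}\mathrm{Risk}_M(\hat\beta^{\rm ridge}(\lambda))}=1+\sum_{i=1}^pw_i\phi_i^2.\tag{5}$$

*Proof.* For $s_i>0$,

$$v_i^T(\hat\beta-\beta_0)=-g_i\,v_i^T\beta_0+\frac{1-g_i}{ns_i}\,v_i^TX^T\varepsilon.$$

For $s_i=0$, the second term is absent. These coordinates are centered and uncorrelated, and the $i$th has variance

$$\frac{r^2}{p}\Big(g_i^2+\frac{(1-g_i)^2}{z_i^2}\Big)=\frac{r^2}{p}\cdot\frac{1+\phi_i^2}{1+z_i^2}.\tag{6}$$

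The right side is also correct when $z_i=0$. Multiplying by $v_i^TMv_i$ and summing gives the risk. Ridge with $\lambda=\lambda^*$ has $\phi_i=0$ for every $i$, so it attains the infimum in (5). ∎

We call $\nu=\sum_iw_i\delta_{z_i}$ the *weighted spectrum* of the problem. Define

$$\phi(\tau,z)=\Big(z+\frac1z\Big)g(\tau z)-\frac1z,\qquad\phi(\tau,0)=0.$$

By Lemma 1, accelerated gradient flow at time $t=\tau/\sqrt{\lambda^*}$ has risk ratio $1+\int\phi(\tau,z)^2\,d\nu(z)$.

### 3.2 Sharp Risk Inflation Under Oracle Tuning

Let $\mathcal P$ be the set of finitely supported probability measures on $(0,\infty)$, and set

$$C_\star=1+\inf_{P\in\mathcal P}\ \sup_{z\ge0}\int\phi(\tau,z)^2\,dP(\tau).\tag{7}$$

The constant 1.5991 comes from allowing only point masses in (7). To locate $C_\star$, we exhibit a nearly optimal strategy for each player. For the stopping time, take

| $\tau_j$ | 1.3 | 1.85 | 2.47 | 3.9 | 5 | 6.5 | 7.5 |
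|---|---|---|---|---|---|---|---|
| $P_j$ | 0.383 | 0.346 | 0.184 | 0.044 | 0.007 | 0.029 | 0.007 |

For the spectrum, take

| $\zeta_i$ | 0.6 | 1.4 | 2.15 | 2.95 | 3.8 |
|---|---|---|---|---|---|
| $\nu_i$ | 0.046 | 0.172 | 0.298 | 0.281 | 0.203 |

**Lemma 2** (Two certificates). *Let $F(z)=\sum_{j=1}^7P_j\,\phi(\tau_j,z)^2$ and $G(\tau)=\sum_{i=1}^5\nu_i\,\phi(\tau,\zeta_i)^2$. Then*

$$\sup_{z\ge0}F(z)<0.27\qquad\text{and}\qquad\inf_{\tau\ge0}G(\tau)>0.26.$$

The proof, in the appendix, uses explicit derivative and tail bounds to reduce both inequalities to finitely many function values, all of which are listed there. We can now state the main result.

**Theorem 1** (Sharp risk inflation for accelerated gradient flow). *The constant (7) satisfies $1.26<C_\star<1.27$. Under the model (1), the following hold.*

*(a) For every design $X$ and every nonzero $M\succeq0$,*

$$1\le\frac{\inf_{t\ge0}\mathrm{Risk}_M(\hat\beta^{\rm Nest}(t))}{\inf_{\lambda\ge0}\mathrm{Risk}_M(\hat\beta^{\rm ridge}(\lambda))}\le C_\star.\tag{8}$$

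*The ratio remains below 1.27 if $t$ is restricted to the seven times $\tau_j/\sqrt{\lambda^*}$.*

*(b) The supremum of the ratio in (8) over all problems equals $C_\star$, both for $M=I$ and for $M=\hat\Sigma$.*

*Proof.* Write $\gamma=C_\star-1$. Lemma 2 gives $\gamma\le\sup F<0.27$. For every $P\in\mathcal P$, we have $\sup_z\int\phi^2\,dP\ge\int G\,dP\ge\inf G$, and so $\gamma>0.26$.

For (a), let $\nu$ be the weighted spectrum. For every $P\in\mathcal P$,

$$\min_{\tau\in\operatorname{supp}P}\int\phi^2\,d\nu\le\iint\phi^2\,dP\,d\nu\le\sup_z\int\phi^2\,dP.\tag{9}$$

Lemmas 1 and 2 now give all the claims in (a).

We prove (b) in three steps, using the bounds on $g$ in helper Lemma 3.

*A least favorable measure.* For fixed $\tau>0$, the function $\phi(\tau,\cdot)^2$ tends to zero at $0$ and at $\infty$, so it is continuous on the compact space $[0,\infty]$. Fan's minimax theorem gives $\max_A\inf_B f=\inf_B\max_A f$ whenever $A$ is a compact Hausdorff convex set, $B$ is convex, and $f$ is real-valued, affine in each variable and continuous in the first.

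Take $A$ to be the probability measures on $[0,\infty]$ with the weak topology, $B=\mathcal P$, and $f=\iint\phi^2\,dP\,d\nu$. We obtain a probability measure $\nu^*$ such that

$$\int\phi(\tau,z)^2\,d\nu^*(z)\ge\gamma\qquad\text{for all }\tau\in(0,\infty).\tag{10}$$

Since $\gamma>0$, this measure gives positive mass to $(0,\infty)$. Conditioning on $(0,\infty)$ preserves (10), so we may assume that $\nu^*$ is carried by $(0,\infty)$.

*The endpoints.* With $\phi(0,z)=z$ and $\phi(\infty,z)=-1/z$, the function $\phi$ is jointly continuous on $[0,\infty]\times(0,\infty)$. Writing $\phi=zg-(1-g)/z$ shows that

$$|\phi(\tau,z)|\le\Big(1+\frac{\tau^2}8\Big)z\qquad\text{and}\qquad|\phi(\tau,z)|\le\frac{\sqrt2}\tau+\frac2z.$$

Hence (10) also holds at $\tau=0$ and at $\tau=\infty$. In each case, either the integral at the endpoint is infinite, or dominated convergence applies.

*Approximation by designs.* Take $n=p$ and $r=\sigma$, so that $\lambda^*=1$, and let $X$ be diagonal. Every finitely supported probability measure $\sum_iq_i\delta_{x_i}$ with positive rational $q_i$ and $x_i$ is then a weighted spectrum. For $M=I$, give the eigenvalue $x_i^2$ a multiplicity proportional to $q_i(1+x_i^2)$. For $M=\hat\Sigma$, use $q_i(1+x_i^2)/x_i^2$.

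Choose such measures $\nu^{(m)}$ converging weakly to $\nu^*$ on $(0,\infty)$. Let $\tau^{(m)}\in[0,\infty]$ minimize $\int\phi^2\,d\nu^{(m)}$, and pass to a subsequence along which $\tau^{(m)}\to\bar\tau$. Then $\delta_{\tau^{(m)}}\otimes\nu^{(m)}$ converges weakly to $\delta_{\bar\tau}\otimes\nu^*$. Since $\phi^2$ is continuous and nonnegative, the portmanteau theorem gives

$$\liminf_m\ \inf_{\tau\ge0}\int\phi^2\,d\nu^{(m)}\ge\int\phi(\bar\tau,z)^2\,d\nu^*(z)\ge\gamma.$$

Together with (a), this proves (b). ∎

We make three remarks on the theorem.

- **One stopping time is not enough.** The minimum of $g$ is $-g_0=-0.13227\ldots$, attained at $u_0=5.135\ldots$. Given $\tau>0$, let every $z_i$ equal $z=u_0/\tau$. Then
$$|\phi(\tau,z)|=zg_0+\frac{1+g_0}{z}\ge2\sqrt{g_0(1+g_0)},$$
so the risk ratio at that time is at least $(1+2g_0)^2>1.599$. At $\tau=0$ the ratio is unbounded. Thus the constant of Sheng and Ali is essentially optimal for a deterministic time chosen without reference to the spectrum.

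- **Seven are enough.** The best of the seven times is determined by $\lambda^*$, $X$ and $M$ through (5). Alternatively, stopping at $\tau_j/\sqrt{\lambda^*}$ with probability $P_j$ gives an expected ratio below 1.27 for all $X$ and $M$ simultaneously.

- **Acceleration has a statistical cost.** Give the five eigenvalues $\lambda^*\zeta_i^2$ multiplicities proportional to $\nu_i(1+\zeta_i^2)$. On this design, the estimation risk of accelerated gradient flow exceeds 1.26 times the optimal ridge risk at every time. By the bound 1.0786 of Sheng and Ali, it also exceeds the optimal gradient flow risk by more than 16%.

### 3.3 Discrete Time

The constant $C_\star$ also describes the iteration (3). The relevant small parameter is $\delta=\eta\lambda^*$, and $\eta L$ need not be small. For the usual step size $\eta=1/L$, we have $\delta=\lambda^*/L$.

**Theorem 2** (Risk inflation for Nesterov's iteration). *Let $C(\delta)$ be the supremum of*

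$$\frac{\inf_{k\ge0}\mathrm{Risk}(\beta^{(k)})}{\inf_{\lambda\ge0}\mathrm{Risk}(\hat\beta^{\rm ridge}(\lambda))}$$

*over all problems (1) and step sizes with $\eta L\le1$ and $\eta\lambda^*=\delta$. Then $C(\delta)\to C_\star$ as $\delta\to0$. Moreover, there is an absolute constant $\delta_0>0$ such that, whenever $\delta\le\delta_0$ and $\eta L\le1$, one of the seven iterates $k=\lceil\tau_j/\sqrt\delta\,\rceil$ has risk ratio below 1.27.*

The proof is in the appendix.

### 3.4 Fixed Coefficients

Let $\mathrm{Risk}(\hat\beta;\beta_0)$ denote the estimation risk when $\beta_0$ is fixed. For an estimator of the form (2),

$$\mathrm{Risk}(\hat\beta;\beta_0)=\sum_i(v_i^T\beta_0)^2g_i^2+\frac{\sigma^2}n\sum_{i:\,s_i>0}\frac{(1-g_i)^2}{s_i}.\tag{11}$$

Sheng and Ali observed that the accelerated bias is not bounded by a constant times the ridge bias under the calibration $t=\lambda^{-1/2}$. This leaves open whether the two *optimal* risks are comparable. The next result, proved in the appendix, shows that they are not, and gives the exact order of the gap.

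**Theorem 3** (Risk inflation without a prior). *Let $D(\kappa)$ be the supremum of*

$$\frac{\inf_{t\ge0}\mathrm{Risk}(\hat\beta^{\rm Nest}(t);\beta_0)}{\inf_{\lambda\ge0}\mathrm{Risk}(\hat\beta^{\rm ridge}(\lambda);\beta_0)}$$

*over all $\beta_0\ne0$, all $\sigma>0$, and all designs with $\mu>0$ and $L/\mu\le\kappa$. Then $D(\kappa)=\Theta(\kappa^{1/4})$ as $\kappa\to\infty$. The lower bound already holds with $p=3$.*

## 4 HEAVY BALL METHOD

For heavy ball flow, Sheng and Ali bounded the Bayes risk inflation by a function $h(\kappa)\ge8\kappa^{2/3}$, and suggested that the bound is loose. Lemma 1 gives the correct order. In particular, Theorem 1 has no analog with a universal constant here.

**Theorem 4** (Risk inflation for heavy ball flow). *Assume (1), with $\mu>0$ and $\kappa=L/\mu$. Then*

$$\frac{\inf_{t\ge0}\mathrm{Risk}(\hat\beta^{\rm hb}(t))}{\inf_{\lambda\ge0}\mathrm{Risk}(\hat\beta^{\rm ridge}(\lambda))}\le1+\sqrt\kappa.$$

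*For every sufficiently large $\kappa$, some problem has ratio at least $\sqrt\kappa/720$.*

*Proof.* At $t=0$, we have $\phi_i^2=z_i^2\le L/\lambda^*$. As $t\to\infty$, we have $\phi_i^2\to z_i^{-2}\le\lambda^*/\mu$. The product of these two bounds is $\kappa$, so one of them is at most $\sqrt\kappa$.

For the lower bound, take $n=p$ and $r=\sigma$, so that $\lambda^*=1$. Let $\mu=\kappa^{-1/2}$, $L=\kappa^{1/2}$ and $\omega=\sqrt{L-\mu}/2$. Use the three eigenvalues $\mu$, $\mu+\omega^2$ and $\mu+4\omega^2=L$, giving eigenvalue $s$ multiplicity $\lceil1+s\rceil$. Each of the three then has total weight at least $1/5$ in (5). By (6),

$$1+\phi_i^2\ge\max\{s_ig_i^2,\ (1-g_i)^2/s_i\}.$$

Let $a=\sqrt\mu$. If $t\ge1/a$, the smallest eigenvalue has $g_i\le2/e$, and so $1+\phi_i^2\ge(1-2/e)^2\sqrt\kappa\ge\sqrt\kappa/144$.

If $t\le1/a$, note that $\max\{|\cos\omega t|,|\cos2\omega t|\}\ge1/2$. By (4), one of the two larger eigenvalues has $|g_i|\ge e^{-1}(1/2-a/\omega)$, which is at least $1/6$ for large $\kappa$. That eigenvalue is at least $\sqrt\kappa/4$, so again $1+\phi_i^2\ge\sqrt\kappa/144$. Multiplying by the weight $1/5$ finishes the proof. ∎

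## 5 CONCLUSION

Under oracle tuning, the worst-case cost of using accelerated gradient flow in place of ridge regression is the factor $C_\star=1.26\ldots$. Removing the prior, or switching to heavy ball friction, makes the cost grow as a power of the condition number. We have not found a closed form for $C_\star$, and our proof does not give a numerical value for the threshold $\delta_0$ in Theorem 2. It would also be useful to know how closely a stopping rule that must estimate $\lambda^*$ can approach $C_\star$.

## 6 APPENDIX

### 6.1 Statement and Proof of Helper Lemma 3

We use the following standard facts (Abramowitz and Stegun, 1964, Chapter 9).

- Poisson's integral: $g(u)=\int_0^1\rho(w)\cos(uw)\,dw$, where $\rho(w)=\frac4\pi\sqrt{1-w^2}$.
- The identity $J_0^2+2\sum_{m\ge1}J_m^2=1$.
- As $u\to\infty$, $\sqrt u\,J_1(u)=\sqrt{2/\pi}\,\sin(u-\pi/4)+O(1/u)$, with the corresponding expansion for the derivative.
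- The positive zeros $j_m$ of $J_1$ satisfy $j_1=3.8317\ldots$, $j_2=7.0155\ldots$ and $j_m-m\pi\to\pi/4$. The first positive zero of $J_2$ is $5.1356\ldots$.

**Lemma 3.** *For $u>0$, the following hold.*

1. *$|g(u)|\le1$ and $0\le1-g(u)\le u^2/8$. The function $g$ decreases on $[0,5.13]$ and is nonpositive on $[3.84,7.01]$.*
2. *$|g(u)|,|g'(u)|\le\sqrt2/u$ and $|g'''(u)|,|g^{(4)}(u)|\le1/u$.*
3. *$|g(u)|\le1.62\,u^{-3/2}$ if $u\ge6$.*
4. *$g(u)^2+g(2u)^2\ge c(1+u)^{-3}$, for an absolute constant $c>0$.*

*Proof.* The Bessel recurrences give

$$g'=-\frac{2J_2}u,\qquad g'''=\frac{J_2-J_4}{u},\qquad g^{(4)}=\frac{2J_1-9J_3+5J_5}{8u}.$$

Part 1 follows from the formula for $g'$, the location of the zeros, and Poisson's integral, since $\int_0^1\rho=1$ and $\int_0^1\rho w^2=1/4$. Part 2 follows from Cauchy–Schwarz and $\sum_{m\ge1}J_m^2\le1/2$.

For part 3, the function $Y=\sqrt u\,J_1$ solves $Y''+qY=0$, with $q=1-3/(4u^2)$. The quantity $qY^2+(Y')^2$ has derivative $q'Y^2\ge0$ and limit $2/\pi$. Thus $Y^2\le2/(\pi q)<0.81^2$ for $u\ge6$.

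For part 4, the periodic functions $\sin(u-\pi/4)$ and $\sin(2u-\pi/4)$ have no common zero, which proves the bound for large $u$. By compactness, it remains to rule out $J_1(u)=J_1(2u)=0$ for $u>0$. Since $q<1$, Sturm comparison gives $j_{m+1}-j_m>\pi$. So $j_m-m\pi$ increases from $j_1-\pi>0.69$ to $\pi/4$. Modulo $\pi$, every zero therefore lies in $(0.69,\pi/4)$, while twice a zero lies in $(1.38,\pi/2)$. ∎

### 6.2 Statement and Proof of Helper Lemma 4

Given four consecutive entries $a,b,c,d$ of a table, define their *control values* to be

$$b,\qquad\frac{-2a+15b+6c-d}{18},\qquad\frac{-a+6b+15c-2d}{18},\qquad c.$$

**Lemma 4.** *Let $f\in C^4[x-h,x+2h]$. Suppose $a,b,c,d$ are within $\Delta$ of $f(x-h),f(x),f(x+h),f(x+2h)$, respectively, and that their control values lie in $[m_-,m_+]$. Let $B\ge0$.*

- *If $f^{(4)}\le B$ on $[x-h,x+2h]$, then $f\le m_++\frac43\Delta+\frac3{128}Bh^4$ on $[x,x+h]$.*
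- *If $f^{(4)}\ge-B$ on $[x-h,x+2h]$, then $f\ge m_--\frac43\Delta-\frac3{128}Bh^4$ on $[x,x+h]$.*

*Proof.* Let $Q$ be the cubic interpolating $f$ at the four nodes. The control values of the exact data are the coefficients of $Q$ in the Bernstein basis of $[x,x+h]$. On that interval, $Q$ therefore lies between the smallest and the largest of them. Perturbing the data by at most $\Delta$ moves each control value by at most $24\Delta/18$. Finally, for $\theta\in[0,1]$ and some $\xi\in[x-h,x+2h]$,

$$(f-Q)(x+\theta h)=\frac{h^4f^{(4)}(\xi)}{24}\,(\theta+1)\theta(\theta-1)(\theta-2),$$

and the product of the four linear factors lies in $[0,9/16]$. ∎

### 6.3 Proof of Lemma 2

The tables below list $10^4F$ and $10^4G$. Each entry is an explicit finite expression in values of $J_1$ at rational points. The entries were evaluated by hand with a guard digit, from tabulated values of $J_1$ and, for large arguments, Hankel's expansion. The proof requires each entry to be correct only to within two units, so we take $\Delta=2\cdot10^{-4}$.

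**Bounding the fourth derivative of $F$.** Let $T(w)=\int_w^1\rho$. Integrating by parts in Poisson's integral gives

$$ug(u)=-\int_0^1\rho'(w)\sin(uw)\,dw,\qquad\frac{1-g(u)}u=\int_0^1T(w)\sin(uw)\,dw.$$

Therefore

$$\phi(\tau,z)=\int_0^1\psi(w)\sin(\tau zw)\,dw,\qquad\psi=-\frac{\rho'}{\tau}-\tau T.$$

In particular, $F$ extends to a smooth even function on $\mathbb R$. Put $m_k=\int_0^1|\psi(w)|w^k\,dw$. The triangle inequality and direct integration give

$$\pi m_0\le\frac4\tau+\frac{4\tau}3,\qquad\pi m_2\le\frac8{3\tau}+\frac{8\tau}{45},\qquad\pi m_4\le\frac{32}{15\tau}+\frac{32\tau}{525}.$$

The fourth derivative of $\sin(uw)\sin(uv)$ in $u$ is at most

$$\tfrac12\big((w-v)^4+(w+v)^4\big)=w^4+6w^2v^2+v^4$$

in absolute value. Writing $\phi^2$ as a double integral, we obtain

$$|\partial_z^4(\phi^2)|\le\tau^4(2m_0m_4+6m_2^2)\le6.06\,\tau^2+1.21\,\tau^4+0.036\,\tau^6.$$

We have $\sum P_j\tau_j^2<5.5$, $\sum P_j\tau_j^4<101$ and $\sum P_j\tau_j^6<3760$. Hence $|F^{(4)}|<291$ everywhere.

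**Bounding $F$ on $[0,5.6]$.** The values of $10^4F(z)$ are as follows, where $z$ is the sum of the row and column labels.

| | .0 | .1 | .2 | .3 | .4 | .5 | .6 | .7 | .8 | .9 |
|---|---|---|---|---|---|---|---|---|---|---|
| **0** | 0 | 120 | 454 | 936 | 1470 | 1957 | 2326 | 2550 | 2654 | 2683 |
| **1** | 2684 | 2681 | 2680 | 2680 | 2679 | 2678 | 2679 | 2680 | 2680 | 2680 |
| **2** | 2681 | 2683 | 2686 | 2687 | 2685 | 2683 | 2683 | 2685 | 2687 | 2687 |
| **3** | 2686 | 2683 | 2681 | 2678 | 2678 | 2680 | 2684 | 2688 | 2689 | 2686 |
| **4** | 2675 | 2654 | 2614 | 2548 | 2447 | 2304 | 2115 | 1882 | 1615 | 1327 |
| **5** | 1041 | 775 | 549 | 377 | 267 | 221 | 232 | 292 | | |

For the first interval we also use $F(-0.1)=F(0.1)$. All control values are below 2690; the largest is $48407/18$, on $[3.7,3.8]$. By Lemma 4, on $[0,5.6]$,

$$F\le0.2690+\tfrac43\cdot2\cdot10^{-4}+\tfrac3{128}\cdot291\cdot10^{-4}<0.26996.$$

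**Bounding $F$ on $[5.6,\infty)$.** Here every $\tau_jz$ exceeds 6, so Lemma 3 gives

$$|\phi(\tau_j,z)|\le\frac1z+1.62\Big(z+\frac1z\Big)(\tau_jz)^{-3/2}.$$

The right side decreases in $z$. At $z=5.6$, its seven values are at most

$$0.656,\quad0.460,\quad0.361,\quad0.271,\quad0.242,\quad0.222,\quad0.213.$$

Their squares, weighted by the $P_j$, sum to less than $0.268$. This proves the first inequality of the lemma.

**Bounding the fourth derivative of $G$.** By Lemma 3,

$$(g^2)^{(4)}=2gg^{(4)}+8g'g'''+6(g'')^2\ge-\frac{10\sqrt2}{u^2}\ge-\frac{15}{u^2}.$$

Expanding $\phi^2$ and differentiating in $\tau$ gives

$$\partial_\tau^4(\phi^2)\ge-\frac{15(1+z^2)^2}{\tau^2}-\frac{2z(1+z^2)}\tau.$$

Since $\sum\nu_i(1+\zeta_i^2)^2<86$ and $\sum\nu_i\zeta_i(1+\zeta_i^2)<24.5$, it follows that

$$G^{(4)}(\tau)\ge-\frac{1290}{\tau^2}-\frac{49}\tau.\tag{12}$$

**Bounding $G$ on $[1.1,6.6]$.** The values of $10^4G(\tau)$ are as follows.

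| | .0 | .1 | .2 | .3 | .4 | .5 | .6 | .7 | .8 | .9 |
|---|---|---|---|---|---|---|---|---|---|---|
| **1** | 4714 | 3377 | 2816 | 2655 | 2644 | 2654 | 2648 | 2637 | 2634 | 2646 |
| **2** | 2663 | 2672 | 2666 | 2649 | 2635 | 2636 | 2658 | 2698 | 2739 | 2767 |
| **3** | 2771 | 2751 | 2717 | 2686 | 2670 | 2676 | 2700 | 2731 | 2756 | 2766 |
| **4** | 2757 | 2735 | 2706 | | 2665 | | 2663 | | 2679 | |
| **5** | 2698 | | 2731 | | 2792 | | 2875 | | 2960 | |
| **6** | 3031 | | 3067 | | 3062 | | 3039 | | 3043 | |

We apply Lemma 4 on three ranges. On each, $B$ comes from evaluating (12) at the leftmost node used.

| Range | $h$ | Leftmost node | $B$ | $m_-$ | Lower bound on $G$ |
|---|---|---|---|---|---|
| $[1.1,1.3]$ | 0.1 | 1.0 | 1339 | 0.2655 | 0.2620 |
| $[1.3,4.0]$ | 0.1 | 1.2 | 937 | 0.2632 | 0.2607 |
| $[4.0,6.6]$ | 0.2 | 3.8 | 103 | 0.2659 | 0.2617 |

**Bounding $G$ elsewhere.** For $0\le\tau\le1.1$, the monotonicity of $g$ gives $\phi(\tau,1.4)\ge\phi(1.1,1.4)>0.83$ and $\phi(\tau,2.15)\ge\phi(1.1,2.15)>0.70$. These two atoms alone give $G(\tau)>0.264$.

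When $\tau z\ge6$, Lemma 3 gives

$$|\phi(\tau,z)|\ge\ell(\tau,z):=\frac1z-1.62\Big(z+\frac1z\Big)(\tau z)^{-3/2},$$

and $\ell$ increases in $\tau$.

Suppose $6.6\le\tau\le11.6$. Then $0.6\tau\in[3.96,6.96]$, so $g(0.6\tau)\le0$ and $|\phi(\tau,0.6)|\ge1/0.6$. For the other four atoms, the values $\ell(6.6,\zeta_i)$ exceed $0.592$, $0.385$, $0.276$ and $0.210$. Hence $G(\tau)>0.262$.

Suppose $\tau\ge11.6$. The five values $\ell(11.6,\zeta_i)$ exceed $1.46$, $0.66$, $0.43$, $0.31$ and $0.24$. Hence $G(\tau)>0.266$.

Altogether, $\inf G\ge0.2607$. ∎

### 6.4 Proof of Theorem 2

Let $Q_m$ be the Gegenbauer polynomial of degree $m$ and index $3/2$, normalized so that $Q_m(1)=1$. By Kindermann (2021, Theorem 1), the iterate $\beta^{(k)}$ has the form (2) with $g_i=R_k(\eta s_i)$, where $R_0=1$ and

$$R_k(x)=(1-x)^{(k+1)/2}\,Q_{k-1}(\sqrt{1-x}),\qquad k\ge1.$$

For $x\in(0,1]$, $k\ge1$ and an absolute constant $c$, we have

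$$|R_k(x)|\le1,\qquad|R_k(x)|\le c\,(k\sqrt x)^{-3/2},\qquad|1-R_k(x)|\le2k^2x.\tag{13}$$

The first two bounds follow from equation (13) and Proposition 2 of the same paper. The third follows from the first by Markov's inequality, since $R_k$ is a polynomial of degree $k$ with $R_k(0)=1$. We also use the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1), which states that $Q_m(\cos(u/m))\to g(u)$ locally uniformly in $u$.

For $0<z\le\delta^{-1/2}$, define

$$\phi_\delta(k,z)=\Big(z+\frac1z\Big)R_k(\delta z^2)-\frac1z.$$

Since $\eta s_i=\delta z_i^2\le1$, the quantities in Lemma 1 are $\phi_i=\phi_\delta(k,z_i)$ for $z_i>0$.

**Convergence.** Suppose $\delta\to0$ and $k\sqrt\delta\to\tau\in[0,\infty]$. We claim that $\phi_\delta(k,z)\to\phi(\tau,z)$ for each fixed $z>0$, and that the convergence is uniform over $0<z\le\delta^{-1/2}$ if $0<\tau<\infty$.

The cases $\tau=0$ and $\tau=\infty$ follow directly from (13). Let $0<\tau<\infty$. Uniformly on compact subsets of $(0,\infty)$,

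$$(1-\delta z^2)^{(k+1)/2}\to1\qquad\text{and}\qquad(k-1)\arcsin(z\sqrt\delta)\to\tau z.$$

The Mehler–Heine formula gives uniform convergence on such sets. Moreover, by (13),

$$|\phi_\delta(k,z)|\le\min\Big\{(1+2k^2\delta)z,\ \ c\,(k\sqrt\delta)^{-3/2}z^{-1/2}+\frac2z\Big\}.$$

So $\phi_\delta$ is uniformly small when $z$ is small or large. The same is true of $\phi(\tau,\cdot)$, which proves the claim.

**The upper bound.** Fix $P\in\mathcal P$. By the claim,

$$\limsup_{\delta\to0}\ \sup_{0<z\le\delta^{-1/2}}\int\phi_\delta\big(\lceil\tau/\sqrt\delta\,\rceil,z\big)^2\,dP(\tau)\le\sup_z\int\phi(\tau,z)^2\,dP(\tau).$$

Averaging as in (9), and then taking the infimum over $P$, gives $\limsup C(\delta)\le C_\star$. Taking $P$ to be the seven-point measure, and using $\sup F<0.27$, gives the last assertion of the theorem.

**The lower bound.** Fix one of the designs from the proof of Theorem 1(b), with weighted spectrum $\nu$. It satisfies $\eta L\le1$ for all small $\delta$. Along any sequence $\delta\to0$, choose iterates $k$ whose risk ratios are within $o(1)$ of the infimum. Pass to a subsequence along which $k\sqrt\delta\to\tau\in[0,\infty]$.

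By the claim, these ratios converge to $1+\int\phi(\tau,z)^2\,d\nu$, which is at least the optimal continuous-time ratio for the design. Taking the supremum over designs gives $\liminf C(\delta)\ge C_\star$. ∎

### 6.5 Proof of Theorem 3

**The upper bound.** Put $K=\kappa^{1/8}$ and fix $\lambda\ge0$. We show that the optimal accelerated risk is at most an absolute constant times $K^2$ times the ridge risk at $\lambda$.

If $\lambda\le K\mu$, let $t\to\infty$. By (11), the accelerated risk tends to $(\sigma^2/n)\sum_i1/s_i$. This is at most $(1+K)^2$ times the ridge variance $(\sigma^2/n)\sum_is_i/(s_i+\lambda)^2$.

If $\lambda>K\mu$, take $t=\sqrt{K/\lambda}$ and compare the terms of (11) one at a time. Write $x=s_i/\lambda$, so that $x\le\kappa/K=K^7$ and $g_i=g(\sqrt{Kx})$. Since $1-g_i\le\min\{2,Kx/8\}$, the ratio of the variance terms is

$$\Big((1-g_i)\,\frac{1+x}x\Big)^2\le\Big(\frac K8+2\Big)^2\le9K^2.$$

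The accelerated bias term is $g_i^2(1+x)^2$ times the ridge bias term. This factor is at most $37^2$ when $x\le36$. When $x>36$, Lemma 3 bounds it by

$$1.62^2(Kx)^{-3/2}(2x)^2\le11K^{-3/2}x^{1/2}\le11K^2.$$

Thus $D(\kappa)=O(K^2)=O(\kappa^{1/4})$.

**The lower bound.** For $\kappa\ge4$, take

$$n=p=3,\qquad\hat\Sigma=\mathrm{diag}(1/\kappa,\,1/4,\,1),\qquad\beta_0=(0,1,1)^T,\qquad\sigma^2/n=\kappa^{-5/2}.$$

Ridge with $\lambda=\kappa^{-7/8}$ has risk at most

$$17\lambda^2+\kappa^{-5/2}\big(\kappa^{-1}\lambda^{-2}+5\big)\le23\,\kappa^{-7/4}.$$

If $t\le\sqrt\kappa$, the bias term of accelerated gradient flow is $g(t/2)^2+g(t)^2$. By part 4 of Lemma 3, this is at least $(c/8)\kappa^{-3/2}$.

If $t\ge\sqrt\kappa$, parts 1 and 2 of Lemma 3 give $g(t/\sqrt\kappa)\le g(1)<0.9$. The variance in the first coordinate is then at least $0.01\,\kappa^{-3/2}$.

The ratio of the optimal risks is therefore at least a constant times $\kappa^{-3/2}/\kappa^{-7/4}=\kappa^{1/4}$. ∎
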